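\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title[Smallest Valid Penalties in Interdiction Problems]{Smallest Valid Penalties in Interdiction Problems:\\ Sharp Bounds Beyond Shortest Paths and Below Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Network interdiction, Bilevel optimization, Big-$M$ values, Minimum-cost flows, Circuit imbalance, Series-parallel graphs}
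\subjclass[2020]{90C10, 90C35, 90C31}

\begin{abstract}
We consider interdiction problems in which a leader fixes variables of a follower to zero and this restriction is replaced by linear penalties. For multiple-pairs shortest-path interdiction, Croella, Furini, Martin, Schmidt, and Th\"urauf (2026) show that the valid nonnegative penalties have a componentwise smallest vector, made of thresholds that are defined one arc at a time. We obtain their result as the case $\kappa=0$ of a general theorem: the thresholds multiplied by $1+\kappa$ are valid, whatever the budget. Here $\kappa=0$ for every follower with binary interdictable variables, and $\kappa$ is the circuit imbalance of the constraint matrix for every continuous linear or separable convex follower. For minimum-cost flows and all other totally unimodular followers, the best factor is exactly $2-1/k$, where $k$ is the largest size of an interdiction. A constraint matrix always admits a smallest valid vector if and only if it describes a series-parallel network. For shortest paths themselves, we go below the smallest nonnegative vector by constructing valid negative penalties for the same formulation. They can asymptotically halve the excess of the relaxation bound over the uninterdicted value, and no valid penalties gain more.
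\end{abstract}

\maketitle

\section{Introduction}

Let $Y\subseteq\R^N$ be the feasible set of a \emph{follower} who minimizes a function~$F$, and let $E\subseteq N$ index a set of nonnegative \emph{interdictable} variables. A \emph{leader} selects a set~$I$ from a family $\cI\subseteq 2^E$ that is closed under taking subsets, such as the family of the sets that fit a budget. The variables in~$I$ are then fixed to zero. The \emph{interdiction problem} is
\begin{equation}\label{eq:problem}
 \max_{I\in\cI} f(I),\qquad f(I):=\min\{F(y): y\in Y,\ y_I=0\}.
\end{equation}
In \emph{multiple-pairs shortest-path} (MPSP) \emph{interdiction}, the leader removes arcs of a digraph, and $f(I)$ is the total remaining distance of prescribed origin-destination pairs.

Exact methods usually drop the constraint $y_I=0$ and charge a penalty~$M_a$ for each unit of an interdicted variable~$y_a$ \citep{IW02,LS07}. The penalties are \emph{valid} if this changes no value~$f(I)$. Smaller valid penalties give stronger relaxations. In principle, lowering one penalty may force another one up, so there need not be a best choice. \citet{CFMST26} prove that MPSP interdiction has no such trade-off. Each penalty must reach a \emph{threshold}, which is determined by solutions that use a single interdicted arc, and the vector~$\eta$ of the thresholds is valid. Thus, $\eta$ is the componentwise smallest valid nonnegative vector.

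This result has two restrictions. First, the follower routes independent paths. Capacities, congestion, and a free assignment of origins to destinations are excluded, and we show that the last of these already makes the statement false. Second, the penalties are nonnegative, although the formulation does not require this. We determine what happens when either restriction is dropped.

\subsection{Contribution and Outline}

Let $k:=\max_{I\in\cI}|I|$, and let $\rho\ge1$ be the smallest factor for which $\rho\eta$ is valid. The theorem of \citet{CFMST26} states that $\rho=1$ for MPSP interdiction. We prove the following.

\begin{enumerate}
\item[(i)] If the follower has a decomposition property with parameter~$\kappa$, then $\rho\le1+\kappa$ (Theorem~\ref{thm:main}). Table~\ref{tab:summary} lists the consequences. For totally unimodular followers, we also describe all valid penalties and show that $\rho\le2-1/k$ (Theorem~\ref{thm:tu}).

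\item[(ii)] These factors are sharp (Theorem~\ref{thm:sharp}). The value $2-1/k$ is attained by a shortest-path follower who may choose which origin serves which destination.

\item[(iii)] A real matrix gives $\rho=1$ for all continuous separable convex followers if and only if, up to column scaling, its kernel is the circulation space of a graph with no $K_4$ minor (Theorem~\ref{thm:sp}).

\item[(iv)] For MPSP interdiction, we give valid penalties that never exceed those of \citet{CFMST26} and are negative wherever their formula is truncated at zero (Theorem~\ref{thm:signed}). The excess of the relaxation bound over the uninterdicted value can drop by a factor arbitrarily close to~$2$, and no valid penalties reduce it by a larger factor (Theorem~\ref{thm:lp}).
\end{enumerate}

\begin{table}[htb]
\centering
\caption{Upper bounds on $\rho$. The imbalance $\kappa(A)$ is defined in Section~\ref{sec:separable}.}
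\label{tab:summary}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Feasible set & Objective & Bound & Sharp\\
\midrule
independent paths \citep{CFMST26} & total length & $1$ & yes\\
any $Y$ with $y_E\in\{0,1\}^E$ & arbitrary & $1$ & yes\\
any $Y$ with $y_E\in\{0,\dots,U\}^E$ & arbitrary & $U$ & as $k\to\infty$\\
real flows in graphs with no $K_4$ minor & separable convex & $1$ & yes\\
totally unimodular system & separable convex & $2-1/k$ & for every $k$\\
linear system with matrix $A$ & separable convex & $1+\kappa(A)$ & see Theorem~\ref{thm:sharp}\\
\bottomrule
\end{tabular}
\end{table}

After the discussion of earlier work in Section~\ref{sec:literature}, Section~\ref{sec:problem} fixes the models. Sections~\ref{sec:valid}--\ref{sec:signed} prove (i)--(iv) in this order, and Section~\ref{sec:conclusions} lists open questions.

\section{Related Literature}\label{sec:literature}

Two lines of work are relevant: the choice of big-$M$ coefficients, and the sensitivity analysis of flows and linear systems by means of circuits.

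\subsection{Penalties and Big-$M$ Values}

\citet{IW02} model the destruction of an arc by a large uniform delay. \citet{LS07} give sufficient arc- and commodity-dependent penalties for multicommodity flows, and \citet{FLMS19} derive interdiction cuts for followers with a monotonicity property. \citet{KLPS20} show that verifying a big-$M$ value is hard in linear bilevel optimization.

The closest work is that of \citet{CFMST26}. We take from it the notion of a threshold, and the idea of restoring interdicted arcs so as to argue by induction within a family closed under subsets.

For bilevel problems with binary linking variables, \citet[Proposition~4]{ZJS25} show that the tightest coefficients of their Lagrangian value-function cuts are the extreme one-coordinate differences of the value function. The same differences appear in our Corollary~\ref{cor:binary}, which also follows from a telescoping sum and is the easy case of our theorem. Their coefficients multiply leader variables only. Penalties are instead charged per unit of a follower variable, and once these variables are not binary a smallest vector need not exist.

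\citet{PCY26} describe the valid inequalities that link binary leader decisions to the node potentials of an acyclic shortest-path follower. Our negative penalties add no inequality. They are an instance of classical coefficient tightening \citep{Sav94}, applied to all arc constraints at once.

\subsection{Circuits, Substitutes, and Complements}

Conformal decompositions go back to \citet{Roc69} for real vectors and to \citet{Gra75} for integer vectors. That separable convex functions are superadditive along them is a standard tool; see \citet{MSW04} and \citet{Onn10}. The circuit imbalance is surveyed by \citet{ENV22}.

\citet{GP81} and \citet{GV85} relate the interaction of two arcs in a flow problem to their relative orientation in the cycles of the graph. \citet{ZJS26} use orientation conditions to characterize submodularity and supermodularity in network interdiction. Condition~(b) of Theorem~\ref{thm:sp} is the matrix version of the confluence property of \citet{Duf65}, which is a condition of the same type. Theorems~\ref{thm:main} and~\ref{thm:tu} need no orientation condition. We are not aware of an earlier bound that compares one valid penalty vector with all others for flow or linear followers.

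\section{Problem Statement and Formulations}\label{sec:problem}

Throughout, $N$ is finite, $E\ne\emptyset$, and $y_E\ge0$ for all $y\in Y$. The family~$\cI$ is closed under taking subsets and contains all singletons of~$E$. We write $\chi^S$ for the incidence vector of~$S$, and $\lambda(S):=\sum_{a\in S}\lambda_a$ for a vector~$\lambda$.

\begin{assumption}\label{ass:attained}
For every $I\in\cI$, the minimum $f(I)$ in~\eqref{eq:problem} is attained.
\end{assumption}

\subsection{Penalty Formulation}

\begin{definition}[Valid penalties and thresholds]
A vector $M\in\R^E_{\ge0}$ is \emph{valid} if
\begin{equation}\label{eq:valid}
 F(y)+\sum_{a\in I}M_ay_a\ge f(I)\qquad\text{for all }I\in\cI,\ y\in Y.
\end{equation}
The \emph{threshold} $\eta_a$ of $a\in E$ is the smallest nonnegative number such that
\begin{equation}\label{eq:threshold}
 F(y)+\eta_ay_a\ge f(I)\qquad\text{whenever }a\in I\in\cI,\ y\in Y,\ y_{I\setminus\{a\}}=0.
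\end{equation}
\end{definition}

The conditions in~\eqref{eq:threshold} are among those in~\eqref{eq:valid}, so every valid vector satisfies $M\ge\eta$. The next assumption is therefore necessary for valid penalties to exist.

\begin{assumption}\label{ass:finite}
For every $a\in E$, some finite number satisfies~\eqref{eq:threshold}.
\end{assumption}

Increasing a valid vector preserves validity. With valid penalties, Problem~\eqref{eq:problem} consists of maximizing $\inf_{y\in Y}\{F(y)+\sum_{a\in E}M_ax_ay_a\}$ over the vectors $x=\chi^I$ with $I\in\cI$. The \emph{relaxation bound} $z(M)$ is the supremum of the same function over
\[
 X:=\operatorname{conv}\{\chi^I:I\in\cI\}.
\]
For unit interdiction costs and an integer budget~$b$, this is the usual set $\{x\in[0,1]^E:x(E)\le b\}$.

\subsection{Separable Convex Followers}\label{sec:separable}

A follower is \emph{separable convex with matrix $A$} if
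\[
 Y=\{y\in\mathbb D^N: Ay=\delta,\ \underline y\le y\le\overline y\},
 \qquad F(y)=\sum_{j\in N}F_j(y_j).
\]
The bounds may be infinite, $\underline y_E=0$, and each $F_j$ is real-valued and convex between the bounds of~$y_j$. In the \emph{continuous} case, $\mathbb D=\R$. In the \emph{integer} case, $\mathbb D=\Z$ and $A$ is integral. Inequalities are covered by slack variables.

We write $g\sqsubseteq h$ if $g_jh_j\ge0$ and $|g_j|\le|h_j|$ for all~$j$. In the continuous case, the \emph{elementary vectors} are the \emph{circuits}, i.e., the nonzero vectors of $\ker A$ with inclusionwise minimal support. In the integer case, they are the \emph{Graver elements}, i.e., the $\sqsubseteq$-minimal nonzero vectors of $\ker A\cap\Z^N$. The \emph{imbalance} is
\[
 \kappa(A):=\max\{|g_i|/|g_j| : g\text{ elementary},\ i,j\in N,\ g_j\ne0\},
\]
with $\kappa(A):=1$ if the kernel is trivial. We use two standard facts \citep{Roc69,Gra75,Onn10}.
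\begin{enumerate}
\item[(E1)] Every $h\in\ker A\cap\mathbb D^N$ is a finite sum of elementary vectors $h^i\sqsubseteq h$, possibly with repetitions.
\item[(E2)] If $A$ is totally unimodular, every elementary vector is a multiple of a vector in $\{0,\pm1\}^N$. In particular, $\kappa(A)=1$.
\end{enumerate}

\subsection{MPSP Interdiction}\label{sec:mpsp}

We use the notation of \citet{CFMST26}. A strongly connected digraph $(\mathcal V,\mathcal A)$ has positive integer lengths~$\ell_a$ and costs~$c_a$. The family~$\cI$ consists of the arc sets of cost at most~$b$, and $E=\{a:c_a\le b\}$. The other arcs are \emph{protected}, and we put $x_a=0$ and $M(a,w)=0$ for them. The set of requested pairs is~$\cK$. Their origins are the \emph{roots}, and $\cT_w$ is the set of destinations of root~$w$. The distance after the removal of~$I$ is~$d^I$, and $d:=d^\emptyset$. Assumption~\ref{ass:attained} means that $d^I(w,t)<\infty$ for all $I\in\cI$ and $(w,t)\in\cK$.

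The compact formulation has one penalty for each arc and root:
\begin{equation}\label{eq:compact}
\begin{aligned}
 \max\quad&\sum_{(w,t)\in\cK}\pi_{tw}\\
 \text{s.t.}\quad&\pi_{vw}-\pi_{uw}\le\ell_a+M(a,w)x_a\qquad\text{for every root $w$ and arc $a=(u,v)$},\\
 &\pi_{ww}=0\text{ for every root }w,\qquad \pi\ge0,\qquad x\in\{\chi^I:I\in\cI\}.
\end{aligned}
\end{equation}
For $a=(u,v)\in E$, let
\begin{equation}\label{eq:theta}
 \theta(a,w):=\max_{I\in\cI:\,a\in I}\ \max_{t\in\cT_w}
 \bigl(d^I(w,t)-d^I(w,u)-\ell_a-d^I(v,t)\bigr)\in\R\cup\{-\infty\}.
\end{equation}
The theorem of \citet[Section~5.1]{CFMST26} states that nonnegative penalties are valid if and only if $M\ge\eta_\cK:=\max\{0,\theta\}$.

\section{Valid Penalties}\label{sec:valid}

A solution that uses several interdicted variables must be compared with solutions that use fewer of them. We first isolate the property of the follower that allows this comparison.

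\subsection{Decomposable Followers}

\begin{definition}\label{def:decomposable}
Let $\kappa\ge0$ and $T\subseteq E$. The follower is \emph{$\kappa$-decomposable on $T$} if, for all $y,y^0\in Y$, we can write $y=y^0+h^1+\dots+h^\nu$ with the following properties. Here, $y^Q:=y^0+\sum_{i\in Q}h^i$ for $Q\subseteq[\nu]:=\{1,\dots,\nu\}$.
\begin{enumerate}
\item[(D1)] $y^Q\in Y$ for every $Q$.
\item[(D2)] $F(y^{Q\cup Q'})+F(y^0)\ge F(y^Q)+F(y^{Q'})$ for all disjoint $Q$ and $Q'$.
\item[(D3)] $-h^i_a\le\kappa h^i_j$ for all $i\in[\nu]$ and all $a,j\in T$ with $y_a>0$ and $h^i_j>0$.
\end{enumerate}
If $T=E$, we simply say \emph{$\kappa$-decomposable}.
\end{definition}

Thus, $\kappa$ bounds how many units of one interdictable variable are displaced by one unit of another. Applying (D2) once for each $i\in Q$ gives
\begin{equation}\label{eq:super}
 F(y)\ge F\bigl(y^{[\nu]\setminus Q}\bigr)+\sum_{i\in Q}\bigl(F(y^0+h^i)-F(y^0)\bigr)
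 \qquad\text{for all }Q\subseteq[\nu].
\end{equation}

The next proposition provides two classes of decomposable followers.

\begin{proposition}\label{prop:classes}
\leavevmode
\begin{enumerate}
\item[(a)] If $U\ge1$ is an integer and $y_E\in\{0,\dots,U\}^E$ for all $y\in Y$, then the follower is $(U-1)$-decomposable, for every~$F$.
\item[(b)] A separable convex follower with matrix~$A$ is $\kappa(A)$-decomposable, and the $h^i$ can be chosen to be elementary vectors.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $\nu=1$ and $h^1=y-y^0$. Then (D1) and (D2) are trivial. If $y_a>0$ and $h^1_j>0$, integrality gives $-h^1_a\le U-1$ and $h^1_j\ge1$, which proves (D3).

(b) Decompose $y-y^0$ as in (E1). Every $y^Q$ belongs to $\mathbb D^N$, satisfies $Ay^Q=\delta$, and lies coordinatewise between $y^0$ and~$y$. This proves (D1). A convex function~$F_j$ satisfies $F_j(t+\alpha+\beta)+F_j(t)\ge F_j(t+\alpha)+F_j(t+\beta)$ whenever $\alpha\beta\ge0$. Summing over~$j$ proves (D2). Finally, (D3) follows from the definition of~$\kappa(A)$.
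\end{proof}

\subsection{From Thresholds to Valid Penalties}

Fix a vector $\lambda\ge\eta$ and a linear order~$\prec$ on~$E$ along which $\lambda$ is nondecreasing. For $j\in S\subseteq E$, let
\[
 \sigma_S(j):=\max\{\lambda_i : i\in S,\ i\prec j\},
\]
with $\sigma_S(j):=0$ if $j$ is the first element of~$S$. In words, $\sigma_S(j)$ is the value of~$\lambda$ at the predecessor of~$j$ in~$S$.

The following lemma is the core of the paper. Its proof restores the used interdicted variable that comes first in the order and splits the solution into pieces. A piece may displace some of the restored variable, and we charge this loss to the first variable of the piece. That variable is restored next, so no unit is charged twice. This is why the loss does not grow with the budget.

\begin{lemma}\label{lem:key}
Let the follower be $\kappa$-decomposable on~$T$. Let $I\in\cI$ and $y\in Y$, and suppose that $S:=\{j\in I:y_j>0\}\subseteq T$. Then
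\begin{equation}\label{eq:key}
 f(I)-F(y)\le\sum_{j\in S}\bigl(\lambda_j+\kappa\,\sigma_S(j)\bigr)y_j.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on~$|S|$, for all pairs $(I,y)$ simultaneously. If $S=\emptyset$, then $y_I=0$ and $F(y)\ge f(I)$.

Otherwise, let $a$ be the first element of~$S$, let $J:=I\setminus\{a\}\in\cI$, and let $y^0$ attain $f(J)$. Write $y=y^0+\sum_ih^i$ as in Definition~\ref{def:decomposable}. Since $y^0_J=0$ and $y^0+h^i\in Y$, we have
\begin{equation}\label{eq:pieces}
 h^i_J=(y^0+h^i)_J\ge0\qquad\text{and}\qquad\sum_{i}h^i_J=y_J.
\end{equation}
Hence, $S_i:=\{j\in J:h^i_j>0\}$ is a subset of $S\setminus\{a\}$.

Let $Q:=\{i:S_i\ne\emptyset\}$ and $\hat y:=y^{[\nu]\setminus Q}$. Then $\hat y\in Y$ and $\hat y_J=0$. By~\eqref{eq:threshold} and $\lambda_a\ge\eta_a$,
\[
 f(I)\le F(\hat y)+\lambda_a\hat y_a
 =F(\hat y)+\lambda_a\Bigl(y_a-\sum_{i\in Q}h^i_a\Bigr).
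\]
Together with~\eqref{eq:super} and $F(y^0)=f(J)$, this yields
\begin{equation}\label{eq:step}
 f(I)-F(y)\le\lambda_ay_a+\sum_{i\in Q}\Bigl(f(J)-F(y^0+h^i)-\lambda_ah^i_a\Bigr).
\end{equation}

Fix $i\in Q$, and let $a_i$ be the first element of~$S_i$. Since $|S_i|<|S|$, the induction hypothesis applies to $(J,y^0+h^i)$. Moreover, $\sigma_{S_i}(a_i)=0$, and $\sigma_{S_i}(j)\le\sigma_S(j)$ for all $j\in S_i$. Therefore,
\[
 f(J)-F(y^0+h^i)\le\sum_{j\in S_i}\lambda_jh^i_j
 +\kappa\sum_{j\in S_i\setminus\{a_i\}}\sigma_S(j)h^i_j.
\]
We have $a,a_i\in T$, $y_a>0$, $h^i_{a_i}>0$, and $a\prec a_i$. Hence, (D3) gives
\[
 -\lambda_ah^i_a\le\kappa\lambda_ah^i_{a_i}\le\kappa\,\sigma_S(a_i)h^i_{a_i}.
\]
Adding the last two inequalities shows that the $i$th summand in~\eqref{eq:step} is at most $\sum_{j\in S_i}(\lambda_j+\kappa\sigma_S(j))h^i_j$. Summing over $i\in Q$ and using~\eqref{eq:pieces} and $\sigma_S(a)=0$ proves~\eqref{eq:key}.
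\end{proof}

We can now state the main result.

\begin{theorem}[Smallest penalties up to a factor $1+\kappa$]\label{thm:main}
Let the follower be $\kappa$-decomposable, and number $E=\{1,\dots,m\}$ so that $\eta_1\le\dots\le\eta_m$.
\begin{enumerate}
\item[(a)] The vector
\begin{equation}\label{eq:chain}
 \hat M_1:=\eta_1,\qquad \hat M_j:=\eta_j+\kappa\,\eta_{j-1}\quad(j=2,\dots,m)
\end{equation}
is valid. In particular, $(1+\kappa)\eta$ is valid, i.e., $\rho\le1+\kappa$.
\item[(b)] For every $a\in E$, we have $\eta_a=\min\{M_a:M\text{ valid}\}$. Hence, a componentwise smallest valid vector exists if and only if $\rho=1$.
\item[(c)] Every valid vector~$M$ satisfies $z(\rho\eta)-f(\emptyset)\le\rho\,\bigl(z(M)-f(\emptyset)\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sigma_S(j)\le\sigma_E(j)$, Lemma~\ref{lem:key} shows that the vector with entries $\lambda_j+\kappa\sigma_E(j)$ is valid, for every choice of $\lambda$ and~$\prec$ as above. Taking $\lambda=\eta$ proves~(a).

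For~(b), take $\lambda_j:=\max\{\eta_j,\eta_a\}$ and an order in which $a$ comes first. The resulting valid vector has entry $\eta_a$ at~$a$. On the other hand, all valid vectors are at least~$\eta$.

For~(c), let $x\in X$ and $y\in Y$. Since $F(y)\ge f(\emptyset)$, $\rho\ge1$, and $\eta\le M$,
\[
 F(y)-f(\emptyset)+\sum_{a\in E}\rho\eta_ax_ay_a
 \le\rho\Bigl(F(y)-f(\emptyset)+\sum_{a\in E}M_ax_ay_a\Bigr).
\]
Now take the infimum over~$y$ and the supremum over~$x$.
\end{proof}

By~(b), $\rho$ is the smallest factor of at least~$1$ such that one valid vector is at most $\rho$ times every valid vector. The thresholds need not be known exactly: any upper bounds on them become valid penalties after multiplication by $1+\kappa$.

\subsection{Binary Followers and Shortest Paths as a Special Case}

For $\kappa=0$, Theorem~\ref{thm:main} is an exact characterization.

\begin{corollary}\label{cor:binary}
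Suppose that $y_E\in\{0,1\}^E$ for all $y\in Y$. Then Assumption~\ref{ass:finite} holds, $M$ is valid if and only if $M\ge\eta$, and
\[
 \eta_a=\max_{I\in\cI:\,a\in I}\bigl(f(I)-f(I\setminus\{a\})\bigr).
\]
\end{corollary}

\begin{proof}
Let $\Delta\ge0$ be the maximum in the statement. Let $a\in I\in\cI$ and $y\in Y$ with $y_{I\setminus\{a\}}=0$. If $y_a=0$, then $F(y)\ge f(I)$. If $y_a=1$, then $F(y)+\Delta\ge f(I\setminus\{a\})+\Delta\ge f(I)$. Thus, $\eta_a\le\Delta$. Conversely, inserting a minimizer for $I\setminus\{a\}$ in~\eqref{eq:threshold} gives $f(I\setminus\{a\})+\eta_a\ge f(I)$. The characterization follows from Proposition~\ref{prop:classes}(a) and Theorem~\ref{thm:main}.
\end{proof}

To recover the theorem of \citet{CFMST26}, apply the corollary to the incidence vectors of the simple $w$--$t$ paths, once for each $t\in\cT_w$. For $a=(u,v)\in I$, we have
\[
 d^{I\setminus\{a\}}(w,t)=\min\{d^I(w,t),\ d^I(w,u)+\ell_a+d^I(v,t)\}.
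\]
Hence, the largest threshold over the destinations of~$w$ is
\begin{equation}\label{eq:marginal}
 \max_{t\in\cT_w}\ \max_{I\in\cI:\,a\in I}\bigl(d^I(w,t)-d^{I\setminus\{a\}}(w,t)\bigr)=\eta_\cK(a,w).
\end{equation}
The corollary also covers resource-constrained paths, nonadditive path costs, matchings, and trees.

\subsection{Totally Unimodular Followers}

For a nonempty set $S\in\cI$, let $\Gamma(S)$ be the smallest nonnegative number such that
\[
 F(y)+\alpha\,\Gamma(S)\ge f(I)
 \qquad\text{whenever }S\subseteq I\in\cI,\ y\in Y,\ \alpha>0,\ y_I=\alpha\chi^S.
\]
This is the joint threshold of~$S$, and $\Gamma(\{a\})=\eta_a$. The next theorem shows that the joint thresholds are finite and describe all valid penalties. It applies, for example, to capacitated flows with convex arc costs.

\begin{theorem}[Totally unimodular followers]\label{thm:tu}
Consider a continuous or integer separable convex follower with a totally unimodular matrix.
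\begin{enumerate}
\item[(a)] $\Gamma(S)\le2\eta(S)-\max_{a\in S}\eta_a$ for every nonempty $S\in\cI$.
\item[(b)] A vector $M\ge0$ is valid if and only if $M(S)\ge\Gamma(S)$ for every nonempty $S\in\cI$.
\item[(c)] The vector $(2-1/k)\,\eta$ is valid.
\end{enumerate}
\end{theorem}

\begin{proof}
By (E2) and Proposition~\ref{prop:classes}(b), the follower is $1$-decomposable. For $\lambda=\eta$, we have $\sum_{j\in S}\sigma_S(j)=\eta(S)-\max_{a\in S}\eta_a$. Thus, (a) is Lemma~\ref{lem:key} with $y_I=\alpha\chi^S$.

The inequalities in~(b) are necessary by~\eqref{eq:valid}. Suppose that they hold, and let $I\in\cI$ and $y\in Y$. Let $y^0$ attain $f(I)$, and decompose $y-y^0$ into elementary vectors~$h^i$ as in Proposition~\ref{prop:classes}(b). Then $h^i_I=(y^0+h^i)_I\ge0$. By (E2), $h^i_I=\alpha_i\chi^{S_i}$ for some $\alpha_i>0$ and some, possibly empty, $S_i\subseteq I$. Hence,
\[
 F(y^0+h^i)-f(I)\ge-\alpha_iM(S_i)=-\sum_{a\in I}M_ah^i_a.
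\]
Summing over~$i$ and using~\eqref{eq:super} with $Q=[\nu]$ gives~\eqref{eq:valid}.

Finally, $\max_{a\in S}\eta_a\ge\eta(S)/k$, so (c) follows from (a) and~(b).
\end{proof}

\section{Sharpness of the Bounds}\label{sec:sharp}

We now show that, whatever the values of the thresholds, there is a follower for which no entry of~\eqref{eq:chain} can be lowered.

\begin{theorem}\label{thm:sharp}
Let $\kappa=1$ or $\kappa\ge2$, let $E=\{1,\dots,k\}$ and $\cI=2^E$, and let $\lambda\in\R^E_{\ge0}$. There is a continuous linear follower with $\kappa(A)=\kappa$ and $\eta=\lambda$ such that every valid~$M$ satisfies
\begin{equation}\label{eq:lower}
 M(E)\ge(1+\kappa)\lambda(E)-\kappa\max_{j\in E}\lambda_j=\hat M(E).
\end{equation}
In particular, $\lambda=\chi^E$ gives $\rho\ge1+\kappa(1-1/k)$. If $\kappa$ is an integer, the same thresholds and the same lower bound hold for an integer follower with $y_E\in\{0,\dots,\kappa+1\}^E$.
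\end{theorem}

\begin{proof}
The follower has one nonnegative variable~$\xi$ and, for each $j\in E$, a \emph{block} of nonnegative variables $(y_j,p_j,q_j,r_j,s_j)$, of which $y_j$ is interdictable. The constraints are
\begin{equation}\label{eq:gadget}
 y_j=p_j+q_j+\xi,\qquad p_j+r_j+\xi=1,\qquad q_j+s_j+\kappa\xi=\kappa,\qquad j\in E.
\end{equation}
With $\Lambda:=\lambda(E)-\max_j\lambda_j$, the objective is $F=-\sum_j\lambda_jy_j-\kappa\Lambda\xi$.

\emph{Thresholds.} Since $p_j$ ranges over $[0,1-\xi]$ and $q_j$ over $[0,\kappa(1-\xi)]$, the feasible values of $(\xi,y_E)$ are described by
\[
 0\le\xi\le y_j\le1+\kappa-\kappa\xi,\qquad j\in E.
\]
A nonempty interdiction~$I$ forces $\xi=0$, so that $f(I)=-(1+\kappa)\lambda(E\setminus I)$.

Let $a\in I$, and consider a feasible solution that vanishes on $I\setminus\{a\}$. If $|I|\ge2$, then $\xi=0$ and $F+\lambda_ay_a\ge f(I)$. If $I=\{a\}$, then $\Lambda\le\lambda(E\setminus\{a\})$ gives
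\[
 F+\lambda_ay_a\ge-(1+\kappa-\kappa\xi)\,\lambda(E\setminus\{a\})-\kappa\Lambda\xi\ge f(I).
\]
Thus, $\eta_a\le\lambda_a$. Taking $I=E$, $\xi=0$, and $y_E=\chi^{\{a\}}$ shows that $\eta_a\ge\lambda_a$.

\emph{Lower bound.} The solution with $\xi=1$ and $y_E=\chi^E$ has $F=-\lambda(E)-\kappa\Lambda$, whereas $f(E)=0$. Hence, \eqref{eq:valid} implies~\eqref{eq:lower}. If $\kappa$ is an integer, the minimizers for nonempty~$I$ and the two test solutions can be chosen integral. The same arguments then apply with integer variables.

\emph{Imbalance.} In the kernel of~\eqref{eq:gadget}, the coordinates $\xi$, $p_j$, and $q_j$ are free, and block~$j$ equals
\[
 (p_j+q_j+\xi,\ p_j,\ q_j,\ -p_j-\xi,\ -q_j-\kappa\xi).
\]
A circuit with $\xi=0$ is supported in one block, where one of $p_j$, $q_j$, and $p_j+q_j$ vanishes. It is thus a multiple of a $\{0,\pm1\}$-vector with support $\{y_j,q_j,s_j\}$, $\{y_j,p_j,r_j\}$, or $\{p_j,q_j,r_j,s_j\}$.

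Every other circuit can be scaled so that $\xi=1$. By minimality, its support contains none of these sets. Therefore, each block satisfies at least two of the three conditions $p_j\in\{0,-1\}$, $q_j\in\{0,-\kappa\}$, and $p_j+q_j=-1$. This leaves the blocks
\begin{gather*}
 (1,0,0,-1,-\kappa),\quad(0,-1,0,0,-\kappa),\quad(1-\kappa,0,-\kappa,-1,0),\\
 (-\kappa,-1,-\kappa,0,0),\quad(0,0,-1,-1,1-\kappa),\quad(0,\kappa-1,-\kappa,-\kappa,0).
\end{gather*}
Since $\kappa=1$ or $\kappa\ge2$, all nonzero entries have absolute value in $[1,\kappa]$. The vector with $\xi=1$ and $p_j=q_j=0$ for all~$j$ is a circuit that attains the ratio~$\kappa$. Hence, $\kappa(A)=\kappa$.
\end{proof}

For $\kappa=1$, the construction is a flow problem that is very close to the MPSP.

\begin{example}[Shortest paths with a free assignment]\label{ex:braess}
We join $k$ copies of the network of \citet{Bra68} in series; see Figure~\ref{fig:braess}. The vertices are $o_0,\dots,o_k$ and $u_j,v_j$ for $j=1,\dots,k$. The arcs are uncapacitated and are as follows.
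\begin{center}
\begin{tabular}{@{}lcccccc@{}}
\toprule
Arc & $(u_j,v_j)$ & $(v_j,o_j)$ & $(o_{j-1},u_j)$ & $(u_j,o_j)$ & $(o_{j-1},v_j)$ & $(o_0,o_k)$\\
\midrule
Flow & $y_j$ & $p_j$ & $q_j$ & $r_j$ & $s_j$ & $\xi$\\
Length & $1$ & $1$ & $1$ & $3$ & $3$ & $3k+1$\\
\bottomrule
\end{tabular}
\end{center}
Each of $o_0,u_1,\dots,u_k$ supplies one unit, and each of $o_k,v_1,\dots,v_k$ demands one unit. Flow conservation is equivalent to~\eqref{eq:gadget} with $\kappa=1$, and the total length of a flow is
\[
 6k-\sum_jy_j-(k-1)\xi.
\]
Up to a constant, this is the objective in Theorem~\ref{thm:sharp} with $\lambda=\chi^E$. Together with Theorem~\ref{thm:tu}(c), we obtain $\rho=2-1/k$. For $k=2$, the vectors $(1,2)$ and $(2,1)$ are valid by Theorem~\ref{thm:main}(a), but their minimum $(1,1)$ is not.
\end{example}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[>=stealth,
  vtx/.style={circle,draw,minimum size=7mm,inner sep=0pt},
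  len/.style={fill=white,inner sep=1.5pt,font=\small}]
\node[vtx] (o0) at (0,0) {$o_0$};
\node[vtx] (u1) at (2,1) {$u_1$};
\node[vtx] (v1) at (2,-1) {$v_1$};
\node[vtx] (o1) at (4,0) {$o_1$};
\node[vtx] (u2) at (6,1) {$u_2$};
\node[vtx] (v2) at (6,-1) {$v_2$};
\node[vtx] (o2) at (8,0) {$o_2$};
\foreach \x/\y/\z in {o0/u1/1,o0/v1/3,u1/o1/3,v1/o1/1,o1/u2/1,o1/v2/3,u2/o2/3,v2/o2/1}
  \draw[->] (\x) -- node[len] {$\z$} (\y);
\draw[->,dashed,thick] (u1) -- node[len] {$1$} (v1);
\draw[->,dashed,thick] (u2) -- node[len] {$1$} (v2);
\draw[->,rounded corners=4mm] (o0) -- (0,-1.8) -- node[len] {$7$} (8,-1.8) -- (o2);
\end{tikzpicture}
\caption{Example~\ref{ex:braess} for $k=2$, with arc lengths. Only the dashed arcs can be interdicted.}
\label{fig:braess}
\end{figure}

\section{Constraint Matrices with Smallest Penalties}\label{sec:sp}

We next determine the matrices for which the factor~$\rho$ always equals~$1$. Graphs in this section may have loops and parallel arcs, and cycles and minors refer to the underlying undirected graph. We use three classical results; see \citet{Oxl11} for the matroid terminology.
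\begin{enumerate}
\item[(M1)] In a graph with no $K_4$ minor, no two arcs have the same orientation along one cycle and opposite orientations along another \citep{Duf65}.
\item[(M2)] A matroid with no $U_{2,4}$ minor and no $M(K_4)$ minor is the cycle matroid of a graph with no $K_4$ minor \citep{Tut58,Bry71}.
\item[(M3)] Two real matrices that represent the same binary matroid, in particular the same graphic matroid, have the same kernel after a nonzero scaling of the columns \citep{BL76}.
\end{enumerate}

\begin{theorem}[Series-parallel characterization]\label{thm:sp}
For a real matrix~$A$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every continuous separable convex follower with matrix~$A$, and all $E$ and~$\cI$ that satisfy Assumptions~\ref{ass:attained} and~\ref{ass:finite}, there is a componentwise smallest valid vector.
\item[(b)] There are no circuits $g,h$ and indices $i,j$ with $g_ig_j>0>h_ih_j$.
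\item[(c)] After a nonzero scaling of the columns, $\ker A$ is the circulation space of a digraph with no $K_4$ minor.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(c) implies (b).} Condition~(b) is invariant under column scaling. The circuits of a circulation space are the multiples of the signed incidence vectors of cycles. Hence, (M1) applies.

\emph{(b) implies (a).} Let $I\in\cI$ and $y\in Y$, and let $y^0$ attain $f(I)$. Decompose $y-y^0$ into circuits~$h^i$ as in Proposition~\ref{prop:classes}(b). Then $h^i_I\ge0$. Let $S_i:=\{j\in I:h^i_j>0\}$. By~(b), no circuit has entries of opposite signs within~$S_i$. Thus, the follower is $0$-decomposable on~$S_i$. Lemma~\ref{lem:key} with $T=S_i$ and $\lambda=\eta$ gives
\[
 f(I)-F(y^0+h^i)\le\sum_{a\in I}\eta_ah^i_a.
\]
Summing over~$i$ and using~\eqref{eq:super} with $Q=[\nu]$ shows that $\eta$ is valid.

\emph{(a) implies (c).} Suppose that (c) fails. By (M2) and (M3), the column matroid of~$A$ has a $U_{2,4}$ or $M(K_4)$ minor. Set $\delta=0$, fix the deleted variables to zero, and leave the contracted variables free, all at zero cost. The remaining variables then range over the kernel~$L$ of a real representation of the minor. We may rescale variables by positive factors, since this does not affect the existence of a smallest valid vector.

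In both cases, we select two nonnegative interdictable variables $y_1,y_2$ and define bounds and costs such that minimizing over all other variables leaves the problem
\begin{equation}\label{eq:two}
 \min\ \phi(y_1,y_2):=-y_1-y_2-\gamma\min\{y_1,y_2\}
 \quad\text{s.t.}\quad y_1+\beta y_2\le1,\quad y_1,y_2\ge0,
\end{equation}
for some $\beta>0$ and $\gamma:=\min\{\beta,1/\beta\}$. Note that $\phi=\frac\gamma2|y_1-y_2|-(1+\frac\gamma2)(y_1+y_2)$.

For $U_{2,4}$, the space~$L$ is a plane, and its four coordinates vanish on four distinct lines. Let $y_1$ and $y_2$ correspond to two lines that are not consecutive in the cyclic order. In the coordinates $(y_1,y_2)$, the other two lines have slopes of opposite signs. After a positive rescaling of~$y_2$, the other two variables are therefore nonzero multiples of $y_1-y_2$ and $y_1+\beta y_2$, with $\beta>0$. A convex cost on the first of them, a bound on the second, and linear costs on $y_1$ and $y_2$ give~\eqref{eq:two}.

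For $M(K_4)$, (M3) shows that $L$ is a scaled circulation space of~$K_4$. By reversing arcs, we can take the scaling to be positive. Let $y_1$ and $y_2$ be the flows on two disjoint arcs. The other four arcs form a cycle. Up to sign, their flows are $\omega$, $\omega+y_1$, $\omega+y_1+y_2$, and $\omega+y_2$, where $\omega$ is a free parameter. Impose the bounds $\omega\ge-\frac12$ and $\omega+y_1+y_2\le\frac12$, and use the cost
\[
 \tfrac12|\omega+y_1|+\tfrac12|\omega+y_2|-\tfrac32(y_1+y_2).
\]
A feasible~$\omega$ exists if and only if $y_1+y_2\le1$. In this case, $\omega=-(y_1+y_2)/2$ is feasible, and it is optimal by the triangle inequality. This gives~\eqref{eq:two} with $\beta=1$.

Now let $E=\{1,2\}$ and $\cI=2^E$. All minima are attained, with $f(E)=0$, $f(\{1\})=-1/\beta$, and $f(\{2\})=-1$. On the feasible set of~\eqref{eq:two}, the choice of~$\gamma$ gives
\[
 \phi+y_1\ge-y_2-y_1/\beta\ge f(\{1\}),\qquad
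 \phi+y_2\ge-y_1-\beta y_2\ge f(\{2\}).
\]
Moreover, $\phi(y_1,0)=-y_1$ and $\phi(0,y_2)=-y_2$. Thus, $\eta=(1,1)$. For small $\varepsilon>0$, however,
\[
 \phi(\varepsilon,\varepsilon)+2\varepsilon=-\gamma\varepsilon<f(E).
\]
Hence, $\eta$ is not valid. By Theorem~\ref{thm:main}(b), there is no smallest valid vector.
\end{proof}

\section{Negative Penalties for MPSP Interdiction}\label{sec:signed}

We return to Formulation~\eqref{eq:compact}. We call penalties \emph{signed} if $M(a,w)\ge-\ell_a$ for all $a\in E$ and all roots~$w$. For $x\in[0,1]^E$, the lengths $\ell_a+M(a,w)x_a$ are then nonnegative, so maximizing over~$\pi$ still gives the sum of the penalized distances. Signed penalties are \emph{valid} if
\begin{equation}\label{eq:signedvalid}
 \ell(P)+\sum_{a\in P\cap I}M(a,w)\ge d^I(w,t)
\end{equation}
for all $I\in\cI$, $(w,t)\in\cK$, and simple $w$--$t$ paths~$P$. In this case the penalized distances equal $d^I(w,t)$, and the formulation is exact. Lowering a penalty can only tighten its relaxation.

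\subsection{Penalties Below the Nonnegative Thresholds}

Let $k_w:=1$ if $\cT_w=\mathcal V\setminus\{w\}$, and let $k_w:=k$ otherwise. With $\theta$ as in~\eqref{eq:theta}, define
\begin{equation}\label{eq:mstar}
 M^*(a,w):=\max\bigl\{-\ell_a,\ \theta(a,w),\ \theta(a,w)/k_w\bigr\}.
\end{equation}
Where $\theta\ge0$, we have $M^*=\eta_\cK$. Where $\theta<0$, we have $M^*<0=\eta_\cK$. The next theorem shows that these smaller values suffice.

\begin{theorem}[Signed penalties]\label{thm:signed}
The penalties $M^*$ are valid, and all valid signed penalties satisfy $M\ge\theta$. In particular, in the all-pairs case and in the case $k=1$, $M^*$ is the componentwise smallest valid signed vector.
\end{theorem}

\begin{proof}
Let $M$ be valid, and consider a finite term of~\eqref{eq:theta}. It corresponds to a $w$--$t$ walk of penalized length $d^I(w,u)+\ell_a+M(a,w)+d^I(v,t)$. Since the penalized lengths are nonnegative, the walk contains a simple path that is no longer. Hence, \eqref{eq:signedvalid} gives $M(a,w)\ge\theta(a,w)$.

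To prove that $M^*$ is valid, fix $I$, $w$, $t$, and~$P$. Suppose first that $\cT_w=\mathcal V\setminus\{w\}$, so that all distances $d^I(w,\cdot)$ are finite. For $a=(u,v)\in P\cap I$, we have $v\in\cT_w$, and the term of~\eqref{eq:theta} with destination~$v$ gives
\[
 d^I(w,v)-d^I(w,u)\le\ell_a+M^*(a,w).
\]
For $a=(u,v)\in P\setminus I$, the left-hand side is at most~$\ell_a$. Summing along~$P$ proves~\eqref{eq:signedvalid}.

For any other root, let $S:=P\cap I$ and write $\theta_j:=\theta(j,w)$. We may assume that $S\ne\emptyset$. Choose $a\in S$ with the smallest~$\theta_a$, and let $J:=I\setminus(S\setminus\{a\})$. The parts of~$P$ before and after~$a$ avoid~$J$, so
\[
 d^J(w,t)-\ell(P)\le\theta_a.
\]
In particular, $\theta_j$ is finite for all $j\in S$. Adding the arcs of $S\setminus\{a\}$ to~$J$ one at a time and using~\eqref{eq:marginal} gives
\[
 d^I(w,t)-d^J(w,t)\le\sum_{j\in S\setminus\{a\}}\max\{0,\theta_j\}.
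\]
We add the two inequalities. By the choice of~$a$ and $|S|\le k$,
\begin{align*}
 d^I(w,t)-\ell(P)
 &\le\min\{0,\theta_a\}+\sum_{j\in S}\max\{0,\theta_j\}\\
 &\le\sum_{j\in S}\Bigl(\tfrac1k\min\{0,\theta_j\}+\max\{0,\theta_j\}\Bigr)
 \le\sum_{j\in S}M^*(j,w).\qedhere
\end{align*}
\end{proof}

\begin{example}
The divisor~$k$ cannot be reduced. Let $b=k\ge2$ and $\cK=\{(w,t)\}$. Take a $w$--$t$ path of $k$ arcs with unit lengths and costs, and add protected arcs $(w,t)$ and $(t,w)$ of length $k-1$. Every path arc has $\theta=-1$, so $M^*=-1/k$. Interdicting the whole path shows that valid penalties sum to at least~$-1$. Moreover, any one path arc can receive the penalty~$-1$ if the others receive~$0$. Hence, there is no smallest valid signed vector in this instance.
\end{example}

\begin{remark}\label{rem:poly}
Formula~\eqref{eq:mstar} is nondecreasing in~$\theta$, so it remains valid when $\theta$ is replaced by an upper bound. \citet[Section~5.4]{CFMST26} compute, in polynomial time, numbers $U(w,t)\ge\max_{I\in\cI}d^I(w,t)$. Their destination-aware penalty is the positive part of
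\[
 \max_{t\in\cT_w}\bigl(U(w,t)-d(w,u)-\ell_a-d(v,t)\bigr).
\]
This expression is at least $\theta(a,w)$, and so is its minimum with any valid penalty. Inserting either bound in~\eqref{eq:mstar} strengthens their destination-aware and hybrid rules, with no further shortest-path or flow computation.
\end{remark}

\subsection{Effect on the Relaxation}

Let $z(M)$ be the optimal value of~\eqref{eq:compact} with $x\in X$, and let $\varphi:=\sum_{(w,t)\in\cK}d(w,t)$. Clearly, $z(M^*)\le z(\eta_\cK)$. The last theorem determines the largest possible gain.

\begin{theorem}\label{thm:lp}
\leavevmode
\begin{enumerate}
\item[(a)] All valid signed penalties satisfy $z(M)-\varphi\ge\frac12\bigl(z(\eta_\cK)-\varphi\bigr)$.
\item[(b)] For every integer $q\ge3$, there is an instance with $b=1$ and $z(\eta_\cK)>\varphi$ in which
\[
 z(M^*)-\varphi\le\Bigl(\frac12+\frac1{q+1}\Bigr)\bigl(z(\eta_\cK)-\varphi\bigr).
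\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $M^+$ and $M^-$ be the positive and negative parts of~$M$, so that $M=M^+-M^-$. By Theorem~\ref{thm:signed}, $M^+\ge\eta_\cK$. Fix $(w,t)\in\cK$ and a simple $w$--$t$ path~$P$. For $I\in\cI$, apply~\eqref{eq:signedvalid} to the feasible set $\{a\in P\cap I:M(a,w)<0\}$. This gives $\sum_{a\in P\cap I}M^-(a,w)\le\ell(P)-d(w,t)$. By taking convex combinations,
\[
 \sum_{a\in P}M^-(a,w)x_a\le\ell(P)-d(w,t)\qquad\text{for all }x\in X.
\]
Consequently,
\[
 \ell(P)-d(w,t)+\sum_{a\in P}M(a,w)\frac{x_a}2
 \ge\frac12\Bigl(\ell(P)-d(w,t)+\sum_{a\in P}\eta_\cK(a,w)x_a\Bigr).
\]
Minimize over~$P$, sum over~$\cK$, and choose $x$ optimal for~$\eta_\cK$. Since $x/2\in X$, the claim follows.

(b) \emph{The instance.} Indices are taken modulo~$q$. Start with the directed cycle $u_1,v_1,u_2,v_2,\dots,u_q,v_q$ with unit lengths. The arcs $a_i=(u_i,v_i)$ have cost~$1$, and all other arcs of the instance are protected. For each~$i$, add the following.
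\begin{itemize}
\item A root~$w_i$, with arcs to $u_i$, $u_{i+1}$, and $v_i$ of lengths $2q-4$, $1$, and $3q-3$, respectively.
\item A set $D_i$ of $q$ new vertices, each entered by unit-length arcs from $v_i$ and from~$v_{i-1}$.
\end{itemize}
Let $\cT_{w_i}:=D_i\cup\{v_i\}$. For strong connectivity, join one more vertex to all others, in both directions, by arcs of length~$3q$. Walks through it have length at least $6q$ and play no role below.

The $w_i$--$v_i$ paths have lengths $2q-3$, $2q$, and $3q-3$. The first uses only~$a_i$ among the interdictable arcs, the second uses all of them, and the third uses none. For $t\in D_i$, the shortest $w_i$--$t$ path has length $2q-2$ and uses only~$a_i$. The second shortest enters the cycle at $u_{i+1}$ and leaves it at~$v_{i-1}$. It has length $2q-1$ and uses exactly the arcs $a_j$ with $j\ne i$.

Thus, removing~$a_i$ increases the distance from~$w_i$ to~$v_i$ by~$q$, and the distance to each $t\in D_i$ by~$1$. Removing $a_j$ with $j\ne i$ changes none of these distances. Since $k=1$, we obtain
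\[
 M^*(a_i,w_i)=\theta(a_i,w_i)=q,\qquad M^*(a_j,w_i)=\theta(a_j,w_i)=-1\quad(j\ne i).
\]

\emph{The bound for $\eta_\cK$.} Write $x_i:=x_{a_i}$, and take $x_i=1/q$ for all~$i$. For root~$w_i$, this lengthens~$a_i$ by~$1$ and changes no other arc. Each of the $q(q+1)$ requested distances grows by~$1$. Hence, $z(\eta_\cK)-\varphi\ge q(q+1)$.

\emph{The bound for $M^*$.} Let $x\in X$ and $s:=\sum_ix_i\le1$. The distance from~$w_i$ to~$v_i$ grows by at most~$qx_i$. For $t\in D_i$, the two shortest paths above show that the distance grows by at most
\[
 \min\{qx_i,\ 1-(s-x_i)\}\le\tfrac12\bigl(qx_i+1-s+x_i\bigr).
\]
The sum of the right-hand side over~$i$ is $(q+s)/2\le(q+1)/2$. Therefore,
\[
 z(M^*)-\varphi\le q+\frac{q(q+1)}2=\Bigl(\frac12+\frac1{q+1}\Bigr)q(q+1).\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

The smallest-penalty theorem of \citet{CFMST26} is the case $\kappa=0$ of a general bound: thresholds that are defined one variable at a time become jointly valid after multiplication by $1+\kappa$. No multiplication is needed for binary followers or for series-parallel networks, and the latter are the only linear systems with this guarantee for all separable convex data. For totally unimodular followers, the worst-case factor is exactly $2-1/k$. In MPSP interdiction, negative penalties strengthen the compact formulation without enlarging it. Over the convex hull of the leader's decisions, the supremum of the gain is a factor of~$2$.

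Some questions remain open. For fixed~$k$ and circuit imbalance $\kappa\ge2$, we only locate the worst-case factor between $1+\kappa(1-1/k)$ and $1+\kappa$. We do not claim sharpness for circuit imbalances strictly between $1$ and~$2$, or for Graver imbalances above~$1$. Our results also give no polynomial-time algorithm for the thresholds themselves, so efficient upper bounds on them for capacitated flows would be useful. Finally, the penalties of Remark~\ref{rem:poly} have not been tested computationally.

\begin{thebibliography}{99}

\bibitem[Braess(1968)]{Bra68}
D.~Braess. \"Uber ein Paradoxon aus der Verkehrsplanung. \emph{Unternehmensforschung} 12 (1968), 258--268.

\bibitem[Brylawski(1971)]{Bry71}
T.~H. Brylawski. A combinatorial model for series-parallel networks. \emph{Transactions of the American Mathematical Society} 154 (1971), 1--22.

\bibitem[Brylawski and Lucas(1976)]{BL76}
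T.~H. Brylawski and D.~Lucas. Uniquely representable combinatorial geometries. In \emph{Teorie Combinatorie}, Accademia Nazionale dei Lincei, 1976, 83--104.

\bibitem[Croella et~al.(2026)]{CFMST26}
A.~L. Croella, F.~Furini, S.~Martin, M.~Schmidt, and J.~Th\"urauf. An effective MILP formulation for the multiple-pairs shortest-path interdiction problem via strengthened penalties. arXiv:2611.41461, 2026.

\bibitem[Duffin(1965)]{Duf65}
R.~J. Duffin. Topology of series-parallel networks. \emph{Journal of Mathematical Analysis and Applications} 10 (1965), 303--318.

\bibitem[Ekbatani et~al.(2022)]{ENV22}
F.~Ekbatani, B.~Natura, and L.~A. V\'egh. Circuit imbalance measures and linear programming. In \emph{Surveys in Combinatorics 2022}, Cambridge University Press, 2022, 64--114.

\bibitem[Fischetti et~al.(2019)]{FLMS19}
M.~Fischetti, I.~Ljubi\'c, M.~Monaci, and M.~Sinnl. Interdiction games and monotonicity, with application to knapsack problems. \emph{INFORMS Journal on Computing} 31 (2019), 390--410.

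\bibitem[Gale and Politof(1981)]{GP81}
D.~Gale and T.~Politof. Substitutes and complements in network flow problems. \emph{Discrete Applied Mathematics} 3 (1981), 175--186.

\bibitem[Granot and Veinott(1985)]{GV85}
F.~Granot and A.~F. Veinott, Jr. Substitutes, complements and ripples in network flows. \emph{Mathematics of Operations Research} 10 (1985), 471--497.

\bibitem[Graver(1975)]{Gra75}
J.~E. Graver. On the foundations of linear and integer linear programming~I. \emph{Mathematical Programming} 9 (1975), 207--226.

\bibitem[Israeli and Wood(2002)]{IW02}
E.~Israeli and R.~K. Wood. Shortest-path network interdiction. \emph{Networks} 40 (2002), 97--111.

\bibitem[Kleinert et~al.(2020)]{KLPS20}
T.~Kleinert, M.~Labb\'e, F.~Plein, and M.~Schmidt. There's no free lunch: On the hardness of choosing a correct big-M in bilevel optimization. \emph{Operations Research} 68 (2020), 1716--1721.

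\bibitem[Lim and Smith(2007)]{LS07}
C.~Lim and J.~C. Smith. Algorithms for discrete and continuous multicommodity flow network interdiction problems. \emph{IIE Transactions} 39 (2007), 15--26.

\bibitem[Murota et~al.(2004)]{MSW04}
K.~Murota, H.~Saito, and R.~Weismantel. Optimality criterion for a class of nonlinear integer programs. \emph{Operations Research Letters} 32 (2004), 468--472.

\bibitem[Onn(2010)]{Onn10}
S.~Onn. \emph{Nonlinear Discrete Optimization}. European Mathematical Society, 2010.

\bibitem[Oxley(2011)]{Oxl11}
J.~Oxley. \emph{Matroid Theory}, 2nd edition. Oxford University Press, 2011.

\bibitem[Pacheco et~al.(2026)]{PCY26}
B.~M. Pacheco, M.~Carvalho, and K.~Yu. Valid inequalities for bilevel 0-1 shortest-path problems. arXiv:2611.18537, 2026.

\bibitem[Rockafellar(1969)]{Roc69}
R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}, University of North Carolina Press, 1969, 104--127.

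\bibitem[Savelsbergh(1994)]{Sav94}
M.~W.~P. Savelsbergh. Preprocessing and probing techniques for mixed integer programming problems. \emph{ORSA Journal on Computing} 6 (1994), 445--454.

\bibitem[Tutte(1958)]{Tut58}
W.~T. Tutte. A homotopy theorem for matroids, I and II. \emph{Transactions of the American Mathematical Society} 88 (1958), 144--174.

\bibitem[Zhou et~al.(2025)]{ZJS25}
B.~Zhou, R.~Jiang, and S.~Shen. Bilevel mixed-integer linear programs with binary tender. arXiv:2509.02370, 2025.

\bibitem[Zhou et~al.(2026)]{ZJS26}
B.~Zhou, R.~Jiang, and S.~Shen. Supermodularity and submodularity in network interdiction. arXiv:2606.10345, 2026.

\end{thebibliography}

\end{document}
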